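# Discrete Unregularized Inverse Optimal Transport: Counting and Learning Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

One entropy-regularized coupling reveals its cost matrix up to row and column shifts. Unregularized optimal plans are sparse, and even all of them together reveal only a cone of costs, which we call the *type* of the cost. We determine how much information this is. For $m\times n$ costs with $2\le m\le n$ and $n\to\infty$, the binary logarithm of the number of generic types is
$$(1+o(1))\,(m-1)(n-1)\log_2\binom{m+n-2}{m-1},$$
which is $(2+o(1))n^3$ in the square case. The same formula gives the optimal number of mistakes in learning to predict plans. It also gives the logarithmic asymptotics of the number of regular triangulations of a product of two simplices. For metrics on $n$ points there are $3^{(1/2+o(1))n^3}$ types. This answers a question of Vershik on the logarithmic scale, where the known bounds were of order $n^2$ and $n^3\log n$. Finally, both the information and the number of mistakes remain of order $n^3$ when the cost is drawn from the uniform Dirichlet prior.

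## 1. Introduction

Inverse Optimal Transport (IOT) seeks the cost behind observed couplings, often in order to predict how other populations would be matched (Stuart & Wolfram, 2020). For entropy-regularized transport on finite spaces, Chiu, Wang and Shafto (2022) showed that a positive coupling fixes the cross ratios of $e^{-C}$ and nothing else. One observation therefore suffices to predict every other coupling.

They set unregularized transport aside, on the ground that the zeros of a sparse plan say too little about the cost. Yet the output of an exact optimizer is of this kind, and one may see many such plans as the marginals change. How much can these plans reveal? How many wrong predictions must a learner make along the way? We answer both questions, with the leading constant.

Our contributions are: (1) the logarithmic asymptotics of the number of costs that unregularized plans can distinguish, for all matrix shapes (Theorem 3.8); (2) a matching mistake bound, attained by a Bayesian learner; (3) sharp results of the same kind for metrics, quasi-metrics and one-sided markets (Theorem 3.10); (4) the solution, on the logarithmic scale, of three enumeration problems in polyhedral geometry (Corollary 3.11); (5) a proof that the order $n^3$ persists under the uniform prior used by Chiu et al. (Theorem 3.12).

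**Notation:** Logarithms are in base 2 unless indicated. We write $a\sim b$ if $a/b\to1$. Entries of $C$ are written $c_{ij}$, $c(i,j)$, or $c_e$ for $e=(i,j)$. Marginals are non-negative vectors with equal total mass, not necessarily normalized. $\Delta_k$ is the simplex of dimension $k$. "With high probability" means with probability tending to 1 as $n\to\infty$.

## 2. Background and Related Work

**Optimal plans.** Given a cost $C\in\mathbb R^{m\times n}$ and marginals $\mu,\nu$, a plan is *optimal* if it minimizes $\langle C,T\rangle$ among non-negative matrices with these marginals. Adding a constant to a row or a column of $C$, or multiplying $C$ by a positive number, changes no optimal plan. We may therefore allow negative costs.

**Regular triangulations.** The entries of $C$ are heights on the vertices of $\Delta_{m-1}\times\Delta_{n-1}$, and they induce a regular subdivision. A plan is optimal exactly when its support lies in one cell. The subdivision is a triangulation exactly when all optimal plans are unique. The same correspondence holds for the linear programs associated with the vertices of any polytope (De Loera et al., 2010; for transport see Çelik et al., 2019). A regular triangulation is determined by its *GKZ vector*, which records for each vertex the total normalized volume of the maximal simplices containing it (Gelfand et al., 1994, Chapter 7).

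**Related Work.** González-Sanz et al. (2024) give conditions for identifying a cost on a finite space from parts of the solutions of transport problems. Peyré et al. (2026) study identifiability and stability for continuous marginals. Cuturi and Avis (2014) study the learning of ground metrics.

Predicting the solutions of an unknown linear objective is the subject of online inverse optimization (Bärmann et al., 2017; Gollapudi et al., 2021). When every wrong prediction counts, cutting-plane arguments in the style of Maass and Turán (1994) give $O(d^2\log d)$ mistakes for $d$ unknowns. For a square cost this is $O(n^4\log n)$.

On the enumerative side, Santos (2005) proved that for fixed $m$ the product $\Delta_{m-1}\times\Delta_{n-1}$ has $n^{\Theta(n)}$ regular triangulations. Vershik (2015) proposed classifying finite metric spaces by their Kantorovich–Rubinstein polytopes and asked how the number of classes grows. Gordon and Petrov (2017) bounded its logarithm between constant multiples of $n^2$ and $n^3\log n$. A second classification of metrics, by tight spans, leads to regular triangulations of the second hypersimplex (Sturmfels & Yu, 2004). These have been counted by computer for seven points (Casabella et al., 2024).

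Several of our tools are classical. The upper bounds count GKZ vectors or close relatives (Babson & Billera, 1998), as Chow (1961) did for threshold functions. The learner is the halving algorithm (Littlestone, 1988). Lower bounds for threshold functions fix some weights to create many distinct subset sums, and then place the other weights among those sums (Muroga, 1971; Maass & Turán, 1994). We borrow this idea. The difficulty in transport is that a sum of entries is visible only when it compares the two best matchings of a submatrix. For a sharp constant, almost every row and column must help to create such sums while almost every entry stays free.

## 3. Unregularized Inverse Optimal Transport

All proofs are in Appendix A.

**Definition 3.1.** Two costs have the same **type** if they have the same optimal plans for all marginals. The type of $C$ is denoted $\tau(C)$. A cost is **generic** if its optimal plan is unique for all marginals. Let $\mathsf N$ be the number of generic types.

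Every cost outside a finite union of hyperplanes is generic. The type plays the role that the cross-ratio class plays in regularized IOT. Given all optimal plans, the posterior is the prior $P_0$ conditioned on $\tau(C)$. For a prior supported on generic costs, the expected information gained is
$$\mathsf I(P_0)=\mathbb E\log\frac1{P_0(\tau(C))}.$$

**Definition 3.2.** In the **prediction problem**, a generic cost is hidden. In each round a deterministic learner sees marginals, predicts a plan, and then sees the optimal plan. Let $\operatorname{err}(C)$ be its largest number of wrong predictions over all sequences of marginals. Put
$$\mathsf L=\min_{\text{learners}}\ \max_C\ \operatorname{err}(C),\qquad \mathsf L(P_0)=\inf_{\text{learners}}\ \mathbb E_{C\sim P_0}\operatorname{err}(C).$$

**Proposition 3.3.** *For every prior supported on generic costs, $\mathsf L(P_0)\le \mathsf I(P_0)\le\log\mathsf N$. Moreover, $\mathsf L\le\log \mathsf N=\max_{P_0}\mathsf I(P_0)$.*

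It therefore suffices to bound the number of types from above and the number of mistakes from below.

### 3.1. General costs

**Proposition 3.4.** *The type of a cost is determined by the optimal perfect matchings of its square submatrices. Consequently,*
$$\mathsf N\le\left(\binom{m+n-2}{m-1}+1\right)^{(m-1)(n-1)}.$$

For the lower bound we design marginals whose optimal plan compares one entry with a known number. We refer to rows and columns together as *points*.

**Definition 3.5.** Let $P=(z_0,\dots,z_{2l+1})$, $l\ge1$, be a path of distinct points that alternates between rows and columns and starts with a row. Let $e=(z_0,z_{2l+1})$. A *chord* is a row–column pair of points of $P$ that is neither an edge of $P$ nor $e$. We call $P$ a **test for $e$** if there are potentials $\varphi(z)$ with
$$c(z,z')=\varphi(z)+\varphi(z')\ \text{ on edges},\qquad c(z,z')>\varphi(z)+\varphi(z')\ \text{ on chords}.$$
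Its **threshold** is $\theta(P)=\varphi(z_0)+\varphi(z_{2l+1})$, the alternating sum of the costs of its edges.

Neither the property of being a test nor the threshold depends on $c_e$.

**Example 3.6.** Let
$$C=\begin{pmatrix}t&1&9\\9&0&2\\1&9&0\end{pmatrix}.$$
The path through row 1, column 2, row 2, column 3, row 3, column 1 is a test for $(1,1)$. Its potentials are $1,0,0,2,-2,3$ and its threshold is 4. The optimal assignment changes at $t=4$, although no cross ratio of $e^{-C}$ passes through 1 for $0<t<10$. So the type records more than the signs of the logarithmic cross ratios.

**Lemma 3.7.**

*(i) Put unit mass on each point of a test $P$ for $e$. If $c_e>\theta(P)$, the unique optimal plan is the matching $\{z_0z_1,z_2z_3,\dots\}$. If $c_e<\theta(P)$, it is $\{e,z_1z_2,z_3z_4,\dots\}$.*

*(ii) Let each entry in a set $E$ range over an open interval, and fix all other entries. Suppose that each $e\in E$ has $K$ paths that use only fixed entries, are tests for $e$ for all allowed values of the free entries, and have distinct thresholds in the interval of $e$. Then $\mathsf L\ge|E|\lfloor\log K\rfloor$.*

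**Theorem 3.8.** *As $n\to\infty$, uniformly in $2\le m\le n$,*
$$\mathsf L\sim\log\mathsf N\sim(m-1)(n-1)\log\binom{m+n-2}{m-1}.$$
*In particular, $\mathsf N=4^{(1+o(1))n^3}$ if $m=n$, and $\mathsf N=n^{((m-1)^2+o(1))n}$ if $m$ is fixed.*

The proof splits the points into many blocks and fixes the entries inside each block. These form a vanishing fraction of the matrix. An entry between two blocks is tested by paths that run through all the other blocks. Each point thus helps to measure some entries and is an endpoint of others, which is why no constant is lost.

### 3.2. Structured costs

**Definition 3.9.** We consider three further models on a set of $n$ points.

- In the **metric** model, rows and columns are indexed by the same points and $C$ is a metric.
- The **quasi-metric** model drops symmetry. The diagonal is zero, the other entries are positive, and the triangle inequality holds.
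- In the **one-sided** model, every unordered pair $\{x,y\}$ of distinct points has a cost. A plan assigns masses $t_{xy}\ge0$ to these pairs with $\sum_y t_{xy}=\mu_x$. Only feasible $\mu$ are considered.

Definitions 3.1 and 3.2 and Proposition 3.3 apply to each model without change.

**Theorem 3.10.** *As $n\to\infty$,*
$$\mathsf L\sim\log\mathsf N\sim\begin{cases}\tfrac12 n^3\log3&\text{for metrics},\\[2pt] n^3\log 3&\text{for quasi-metrics},\\[2pt] \tfrac12n^3&\text{for one-sided costs}.\end{cases}$$
*In the first two cases the count has the same logarithmic asymptotics when non-generic types are included. The first formula also holds for Euclidean metrics alone.*

The base 3 appears because a point of a metric space can be a source, a sink, or absent.

**Corollary 3.11.**

*(i) The number of regular triangulations of $\Delta_{m-1}\times\Delta_{n-1}$ is $\binom{m+n-2}{m-1}^{(1+o(1))(m-1)(n-1)}$, uniformly in $2\le m\le n$.*

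*(ii) The Kantorovich–Rubinstein polytopes $\operatorname{conv}\{(\delta_x-\delta_y)/c(x,y):x\ne y\}$ of $n$-point metric spaces have $3^{(1/2+o(1))n^3}$ combinatorial types, with or without labels.*

*(iii) The second hypersimplex $\operatorname{conv}\{\delta_x+\delta_y:x\neq y\}\subset\mathbb R^n$ has $2^{(1/2+o(1))n^3}$ regular triangulations.*

Part (i) also counts the generic types of labeled tropical point configurations (Develin & Sturmfels, 2004) and the monomial initial ideals of the ideal of $2\times2$ minors (Sturmfels, 1996, Chapter 8).

### 3.3. Costs drawn from the prior

The costs constructed so far are highly organized. One might expect a typical cost to be much less visible and much easier to learn. Let $\mathbf P_1$ be the uniform distribution on $\{C\ge0:\sum c_{ij}=1\}$. This is the Dirichlet prior of Chiu et al. with all parameters equal to 1.

**Theorem 3.12.** *There is an absolute constant $a>0$ such that, for $n\times n$ costs and all large $n$,*
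$$a\,n^3\le\mathsf L(\mathbf P_1)\le\mathsf I(\mathbf P_1)\le 2n^3.$$

Thus sparse plans carry, on average, a number of bits of order $n$ per entry of a random cost. The main step is to find exponentially precise tests inside a random matrix.

**Lemma 3.13.** *Let $C$ have independent exponential entries of mean 1. Call the first $\lfloor n/2\rfloor$ rows and columns the* base*, and let row $i$ and column $j$ lie outside it. There are absolute constants $a_0,a_1>0$ such that, for large $n$, the following holds with probability at least $a_0$. We have $c_{ij}\ge1/4$, and some test $P$ for $(i,j)$ with all interior points in the base satisfies $|\theta(P)-c_{ij}|\le e^{-a_1n}$.*

## 4. Algorithm

**Prediction by posterior vote.** The upper bounds on mistakes are attained by conditioning a prior on the plans seen so far.

> **Algorithm 1: PosteriorVote**
>
> **Input:** a prior $P_0$ on generic costs. Set $Q=P_0$.
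>
> In each round:
> 1. Receive the marginals.
> 2. Predict a plan whose $Q$-probability of being optimal is largest.
> 3. Observe the optimal plan $T$.
> 4. Condition $Q$ on the event that $T$ is optimal.

On a cost $C$, this rule makes at most $\log(1/P_0(\tau(C)))$ mistakes. With equal mass on all generic types, it is asymptotically minimax in all four models, by Theorems 3.8 and 3.10. With the prior $\mathbf P_1$, its average mistake bound is optimal up to a constant factor, by Theorem 3.12. We make no claim about running time.

## 5. Conclusion

A single regularized coupling determines all others. Without regularization, learning to predict the plans of an $n\times n$ cost takes $(2+o(1))n^3$ mistakes in the worst case, and this is also the number of bits that the plans can carry.

Three questions remain open here. We have not found the leading constant under $\mathbf P_1$. Theorem 3.12 controls the prior mass of a type, but not its diameter modulo shifts and scaling. We also do not know whether an efficient learner attains the worst-case bound.

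## A. Definitions and Proofs

We use the following form of cyclical monotonicity.

**(CM)** *A plan is optimal if and only if every matching contained in its support is optimal in the submatrix that it spans.*

Indeed, a plan is suboptimal exactly when it can be improved along a simple alternating cycle. The entries that lose mass on such a cycle form a suboptimal matching in the support. Conversely, any suboptimal matching in the support gives an improvement.

### Proof of Proposition 3.3

When Algorithm 1 errs, the observed plan had $Q$-probability at most $1/2$. The prior mass of the set of consistent costs is then at least halved. This set always contains $\tau(C)$, so
$$\operatorname{err}(C)\le\log\frac1{P_0(\tau(C))}.$$
Averaging gives $\mathsf L(P_0)\le\mathsf I(P_0)$. The latter is the entropy of a variable with at most $\mathsf N$ values. Choosing $P_0$ uniform on one representative of each generic type proves the remaining claims. ∎

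### Proof of Proposition 3.4

The first statement follows from (CM). For generic $C$, let $M_{IJ}(C)$ be the incidence matrix of the optimal matching between a row set $I$ and a column set $J$ of the same size. Put $\Psi(C)=\sum_{I,J}M_{IJ}(C)$.

If $\Psi(C)=\Psi(C')$, then
$$\sum_{I,J}\langle C,\,M_{IJ}(C')-M_{IJ}(C)\rangle=0.$$
Every term is non-negative, so every term vanishes. By uniqueness, $M_{IJ}(C')=M_{IJ}(C)$ for all $I,J$. Hence $\Psi$ determines the type.

The row and column sums of $\Psi$ do not depend on $C$, so $\Psi$ is determined by $(m-1)(n-1)$ of its entries. Each is an integer between $0$ and
$$\sum_l\binom{m-1}{l}\binom{n-1}{l}=\binom{m+n-2}{m-1}.\qquad∎$$

### Proof of Lemma 3.7

We prove the lemma in all four models. In the metric and quasi-metric models, the points of a path must be distinct points of the space. Those with even index act as rows and those with odd index as columns. In the one-sided model there are no such roles, and *every* pair of points of $P$ other than the edges and $e$ counts as a chord. In the symmetric models an entry is an unordered pair.

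(i) Subtract the potentials. Up to a constant, a plan $T$ then costs $(c_e-\theta(P))\,t_e$, plus a strictly positive multiple of its mass on each chord. Since $0\le t_e\le1$, the best possible choice is to put no mass on chords and to take $t_e=0$ or $t_e=1$, according to the sign of $c_e-\theta(P)$. The marginals then force the stated matching, which is feasible.

(ii) Let $h=\lfloor\log K\rfloor$. An adversary treats the entries one at a time, running a binary search of depth $h$ over $2^h-1$ of their thresholds. By (i), each query has two possible answers, and the answer depends only on the entry being searched. The adversary gives an answer different from the prediction.

After $|E|h$ mistakes, each entry is confined to a non-empty open interval. Choose values in these intervals. The finitely many observed plans are unique optima, so they persist under a small perturbation that makes the cost generic.

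For metrics and quasi-metrics we apply the lemma only where the triangle inequalities are strict. There an optimal plan leaves common mass in place and moves the rest between disjoint sets. It is unique if no cycle of four or more distinct points has alternating sum zero. So the required perturbation exists in these models too. ∎

### Proof of Theorem 3.8

The upper bounds follow from Propositions 3.3 and 3.4. By passing to subsequences, it suffices to prove the lower bound on $\mathsf L$ in two cases: $m\to\infty$, and $m$ fixed.

**Case $m\to\infty$.**

*Step 1: zigzags.* Consider ordered rows and columns with a strictly Monge cost, meaning that
$$c(x,y)+c(x',y')<c(x,y')+c(x',y)\qquad(x<x',\ y<y').$$
A *zigzag* is a path $y_0,x_1,y_1,\dots,x_h,y_h$ with $h\geq1$, increasing rows $x_a$ and increasing columns $y_b$. As in Hoffman (1963), potentials that give equality on its edges give strict inequality on all its other row–column pairs.

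To see this, put $s(a,b)=c(x_a,y_b)-\varphi(x_a)-\varphi(y_b)$, so that $s(a,a-1)=s(a,a)=0$. The difference $s(a,b)-s(a,b-1)$ is strictly decreasing in $a$ and vanishes at $a=b$. It is therefore positive for $b>a$ and negative for $b<a$. Summing these differences gives $s(a,b)>0$ for $b\notin\{a-1,a\}$.

*Step 2: the cost.* Put
$$k=\lfloor m^{1/4}\rfloor,\qquad p=\lfloor(m-k^3)/k\rfloor,\qquad q=\lfloor(n-k^3)/k\rfloor.$$
Choose disjoint blocks $B_1,\dots,B_k$, each with $p$ rows and $q$ columns. From the remaining points choose:

- two *end columns* $b_s^-,b_s^+$ for each block $B_s$;
- for each ordered pair $(a,a')$ of distinct blocks, a private column $g$ and private rows $r_0,\dots,r_{k-2}$.

These are at most $k^3$ points in all. We omit $(a,a')$ from the notation for the private points. The entries are of five kinds.

1. *Local entries.* Place $B_s\cup\{b_s^-,b_s^+\}$ at distinct positions on a line, with $b_s^-$ first and $b_s^+$ last. Give each row–column pair in this set its squared distance as cost. This cost is strictly Monge. Perturb slightly so that the local entries of all blocks together are linearly independent over $\mathbb Q$. Let $A$ be their sum, and fix $H>4A$.

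2. *Links.* Given $(a,a')$, let $s_1<\dots<s_{k-2}$ index the other blocks. Give cost zero to $(r_0,g)$, and to $(r_{l-1},b_{s_l}^-)$ and $(r_l,b_{s_l}^+)$ for $1\le l\le k-2$.

3. *Attachments.* For the same private points, give cost $H$ to $(x,g)$ for every row $x\in B_a$, and to $(r_{k-2},y)$ for every column $y\in B_{a'}$.

4. *Free entries.* Entries between different blocks range over $(3H/2,\,5H/2)$.

5. All other entries equal $3H$.

*Step 3: the tests.* Fix a free entry $(i,j)$ with $i\in B_a$ and $j\in B_{a'}$. For each $l$, choose any zigzag $Z_l$ from $b_{s_l}^-$ to $b_{s_l}^+$ through $B_{s_l}$. Form the path
$$P=(i,\ g,\ r_0,\ Z_1,\ r_1,\ Z_2,\ \dots,\ Z_{k-2},\ r_{k-2},\ j).$$
Define potentials by equality on its edges and $\varphi(g)=0$. Every interior potential is a signed sum of distinct local entries, so it has absolute value at most $A$. Also $\varphi(i)=H$ and $|\varphi(j)-H|\le A$.

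Local chords lie within one zigzag and satisfy the strict inequality by Step 1. No chord is a link or an attachment. The reason is that $P$ contains no point of $B_a\cup B_{a'}$ other than $i,j$, and no private point of another pair. The end columns of $B_a$ and $B_{a'}$ are absent as well, so no chord at $i$ or $j$ is local.

All non-local chords therefore cost more than $3H/2$, whereas their potentials sum to at most $H+2A<3H/2$. So $P$ is a test for all values of the free entries. Its threshold lies in $[2H-A,2H+A]$, inside the allowed interval. Different choices of zigzags have different sets of local edges, and hence different thresholds.

*Step 4: counting.* A block has
$$\sum_h\binom ph\binom q{h-1}=\binom{p+q}{p-1}$$
zigzags. Lemma 3.7 gives
$$\mathsf L\ge k(k-1)pq\,\Big\lfloor(k-2)\log\binom{p+q}{p-1}\Big\rfloor .$$
Here $k(k-1)pq\sim(m-1)(n-1)$. By Stirling's formula, when $\min(u,v)\to\infty$,
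$$\log\binom{u+v}{u}\sim G(u,v):=u\log(1+v/u)+v\log(1+u/v).$$
The function $G$ is increasing in each variable and homogeneous of degree one. Since $(k-2)(p-1)\sim m-1$ and $(k-2)(q+1)\sim n-1$, we obtain
$$(k-2)\log\binom{p+q}{p-1}\sim G(m-1,n-1)\sim\log\binom{m+n-2}{m-1}.$$

**Case $m$ fixed.** Put $t=\lfloor n/\log n\rfloor$. For each row $b\ne1$ do the following. Order the rows as $x_1=b,x_2,\dots,x_m=1$. Set $w(b)=w(1)=0$, and $w(x)=-1$ for the other rows. For each $1\le l\le m-1$, reserve a private bundle of $t$ columns. A column of this bundle has cost $w(x)$ plus a perturbation in each of the rows $x\in\{x_l,x_{l+1}\}$, and cost 1 in the other rows. Choose all perturbations in $(0,1/(20m))$, linearly independent over $\mathbb Q$.

In every unreserved column $j$, put $c_{1j}=0$ and let the other entries range over $(-1/4,1/4)$.

To test $(b,j)$, choose one column $y_l$ from each bundle belonging to $b$, and take the path
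$$(x_1,y_1,x_2,\dots,y_{m-1},x_m,j).$$
Normalize by $\varphi(b)=0$. Then each row potential is within $1/10$ of $w$, and each column potential is within $1/10$ of zero. A chord at a bundle column costs 1, and its potentials sum to at most $1/5$. A chord at $j$ costs more than $-1/4$, and its potentials sum to at most $-4/5$.

We thus have $t^{m-1}$ tests with distinct thresholds in $[-1/10,1/10]$. Hence
$$\mathsf L\ge(m-1)\big(n-(m-1)^2t\big)\lfloor(m-1)\log t\rfloor\sim(m-1)^2\,n\log n,$$
which matches the upper bound. ∎

### Proof of Theorem 3.10

**Lower bounds.** We repeat Steps 2 and 3 above with $k=\lfloor n^{1/4}\rfloor$ and blocks of an even number $p\sim n/k$ of points. The end points and private points are further distinct points of the space. Attachments are now given to all points of $B_a$ and $B_{a'}$.

*Metrics.* Local entries are the perturbed squared distances on all unordered pairs in $B_s\cup\{b_s^-,b_s^+\}$. They are strictly Monge for any two disjoint sets of rows and columns. A zigzag may therefore use any $h$ points of $B_s$ as rows and any $h-1$ others as columns. With $h=\lfloor p/3\rfloor$ there are
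$$\frac{p!}{h!\,(h-1)!\,(p-2h+1)!}=3^{p-O(\log p)}$$
choices. They have distinct undirected edge sets, since a simple path from $b_s^-$ to $b_s^+$ is determined by its edges.

Step 3 applies unchanged. Each of the $\binom k2p^2\sim n^2/2$ unordered pairs between blocks has $3^{(1-o(1))n}$ tests with distinct thresholds.

Now replace each off-diagonal cost $c$ by $1+\varepsilon c$ and set the diagonal to zero. Tests remain tests. For small $\varepsilon>0$, all resulting costs are close to the equilateral metric, so they satisfy strict triangle inequalities. They are even Euclidean, because the Gram matrix of a regular simplex is positive definite and remains so under small perturbations. Lemma 3.7 gives $\mathsf L\ge(\frac12-o(1))n^3\log3$.

*Quasi-metrics.* Use the same fixed entries, but let $c(i,j)$ and $c(j,i)$ vary separately between blocks. This doubles the number of free entries.

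*One-sided costs.* Designate half of each block as rows and half as columns, and define local entries and zigzags as in Step 2. The remaining pairs within $B_s\cup\{b_s^-,b_s^+\}$ cost $3H$. All pairs between different blocks are free, whatever their designations.

The additional chords of this model cost more than $3H/2$, so Step 3 still applies. Each of the $\sim n^2/2$ free pairs has $\binom p{p/2-1}^{k-2}=2^{(1-o(1))n}$ tests with distinct thresholds.

**Upper bound for one-sided costs.** Generic types correspond to regular triangulations of the second hypersimplex. This polytope has $\binom n2$ vertices and normalized volume $2^{n-1}-n$. There are therefore at most $2^{(n-1)\binom n2}$ GKZ vectors.

**Upper bound for metrics and quasi-metrics.** We count all types. First we show that a type is determined by:

(a) the optimal matchings from $I$ to $J$, for all *disjoint* $I,J$ of equal size;

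(b) the list of triangle inequalities that hold with equality.

Consider a matching between possibly overlapping sets $I,J$. After its loops are deleted, it consists of directed paths and cycles. Deleting the cycles and shortcutting the paths gives a matching from $I\setminus J$ to $J\setminus I$ of no greater cost. Adding loops goes back at no cost, so the two optimal values are equal.

The original matching is therefore optimal exactly when it has no cycles, no shortcut saves cost, and the shortened matching is optimal. Shortcutting $z_0,\dots,z_l$ saves nothing exactly when
$$c(z_0,z_{s+1})=c(z_0,z_s)+c(z_s,z_{s+1})\qquad(1\le s<l).$$
So (a) and (b) determine all optimal matchings, and by (CM) they determine the type.

Let $D$ be the number of entries, which is $\binom n2$ or $n(n-1)$. The data (a) and (b) are determined by the minimizers of $\langle C,\cdot\rangle$ over $K\le3^n+n^3$ subsets of $\{0,1\}^D$. For (b), each subset consists of a direct edge and a two-edge path. Let $\Pi$ be the Minkowski sum of the convex hulls of these subsets. The face of $\Pi$ that minimizes $C$ determines the minimizing face of each summand. It therefore suffices to count the faces of $\Pi$.

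The polytope $\Pi$ has integer vertices in $[0,K]^D$. After a coordinate projection that is injective on its affine hull, we may assume it is full-dimensional; this can only decrease $D$. A triangulation on its vertices has at most $D!\,K^D$ maximal simplices, since each has volume at least $1/D!$. Every face of $\Pi$ is the smallest face containing some simplex of the triangulation. So there are at most $2^{D+1}D!\,K^D$ faces, and the logarithm of this number is
$$D\,n\log3+O(n^2\log n).$$
Proposition 3.3 completes the proof. ∎

### Proof of Corollary 3.11

Parts (i) and (iii) follow from the correspondence recalled in Section 2.

For (ii), Kantorovich–Rubinstein duality says that a non-empty set of off-diagonal pairs supports an optimal plan exactly when some 1-Lipschitz function $f$ satisfies $f(x)-f(y)=c(x,y)$ on all of them. Equivalently, the corresponding points of the polytope lie on a common proper face. The type and the labeled face structure therefore determine each other.

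A generic metric has strict triangle inequalities. Otherwise, transport from $\delta_x+\delta_y$ to $\delta_y+\delta_z$ would have two optimal plans for some triple. Hence all $n(n-1)$ labeled points are vertices. Forgetting their labels reduces the number of generic types by a factor of at most $(n^2)!=2^{O(n^2\log n)}$. ∎

### Proof of Lemma 3.13

Implicit constants in this proof are absolute. Put $\eta=1/(3n^2)$, and write
$$c_e=\bar c_e+\xi_e,\qquad \bar c_e=\mathbb E\big[c_e\mid\lfloor c_e/\eta\rfloor\big].$$
By lack of memory, the fine parts $\xi_e$ are independent of the coarse matrix $\bar C$. They are independent, centered and log-concave, with $|\xi_e|\le\eta$ and variance of order $\eta^2$. A coarse entry falls in a given subinterval of $[0,2]$ of length $\ell\ge4\eta$ with probability between $\ell/20$ and $2\ell$.

Put $\sigma=\eta\sqrt n$. We choose a constant $\gamma>0$ in Step 1, and a constant $\kappa>0$, depending on $\gamma$, in Step 4. Call a path from $i$ to $j$ *good* if:

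- its interior points lie in the base, and there are at least $\gamma n/3$ of them;
- it is a test for $\bar C$ in which every chord inequality holds with margin at least $1/n$;
- its threshold for $\bar C$ is within $\kappa\sigma$ of $\bar c_{ij}$.

Goodness depends only on $\bar C$. A good path is also a test for $C$, since adding the fine parts changes each margin by at most $(2n+3)\eta<1/n$.

Let $W$ contain each base point independently with probability $1/4$. Condition on a value $\bar c_{ij}\in[1/2,1]$, a range of probability $\Omega(1)$. In Steps 1 and 2 we show that, with high probability, $W$ contains the interior of a good path.

*Step 1: a long path with small potentials.* Call a base column $y$ *near* if $\bar c(i,y)\le1$, and *far* if $\bar c(i,y)>2$. Classify base rows in the same way using column $j$. Reveal only these classes and $W$. With high probability, $W$ contains at least $\beta n$ points of each of the four kinds, where $\beta=1/100$.

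Fix a large constant $R$, and call an entry *short* if $\bar c_e\le(2R+1)/n$. We explore the far points of $W$ in depth-first order, as is usual for finding long paths in random graphs (Ajtai et al., 1981). Initially all are unseen. A root is any unseen point; it is marked seen and given potential zero. To explore a point $z$ with $\varphi(z)\in[0,R/n]$:

1. Reveal its entries to all unseen far points of $W$ on the other side. Mark as seen those with a short entry.
2. If at least two of these points $z'$ satisfy $\bar c(z,z')-\varphi(z)\in[0,R/n]$, make two of them children of $z$, with these differences as their potentials.

Always explore a most recently created unexplored child. If there is none, take a new root.

No entry is revealed twice. While at least $\beta n/2$ points remain unseen on each side, a step creates two children with conditional probability at least $0.9$, provided $R$ is large. The number of points marked in a step is stochastically at most $1+\mathrm{Bin}(n,(4R+2)/n)$.

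Run $t=\lfloor\beta n/(20R)\rfloor$ steps. By Chernoff's bound, with high probability fewer than $\beta n/2$ points are marked and at least $t/2$ children remain unexplored. In a depth-first search, the parents of all unexplored children lie on one path from a root. That path has at least $t/4$ points.

Its only short entries are its edges. Indeed, a point two or more generations below $z$ was still unseen after $z$ was explored. So all its other row–column pairs have margin at least $1/n$. Keep a subpath $Q$ with $\lfloor\gamma n\rfloor$ points, for a suitable constant $\gamma>0$.

*Step 2: attaching the ends.* Call a near column $y\in W$ an *entrance* if it has exactly one short entry to $Q$, the row $x$ of this entry lies in the first quarter of $Q$, and
$$\varphi(y):=\bar c(x,y)-\varphi(x)\in[0,R/n].$$
Define *exits* among the near rows in the same way, using the last quarter of $Q$. The entries involved have not yet been revealed. Each near point of $W$ qualifies independently with probability $\Omega(1)$. So there are $\Omega(n)$ entrances and $\Omega(n)$ exits with high probability.

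An entrance $y$ and an exit $x$ define a path from $i$ to $j$ that runs along the middle of $Q$. Its coarse threshold is $u_y+v_x$, where
$$u_y=\bar c(i,y)-\varphi(y),\qquad v_x=\bar c(x,j)-\varphi(x).$$
Reveal the values $u_y$ one at a time. Since $n\sigma\to0$, each has conditional probability $\Omega(1)$ of lying in $[1/8,3/8]$ at distance more than $2\kappa\sigma$ from all earlier values. With high probability we obtain $\Omega(n)$ such separated values.

The intervals of radius $\kappa\sigma$ around the corresponding numbers $\bar c_{ij}-u_y$ are disjoint. Their centers lie in $[1/8,7/8]$, and their total length is $\Omega(n^{-1/2})$. Since $\sigma/\eta\to\infty$, each $v_x$ hits their union independently with probability $\Omega(n^{-1/2})$. With high probability some exit does so.

For the selected pair, the entry $(x,y)$ is still unrevealed, and with high probability it is not short. The remaining chords at $x$ and $y$ are not short, by definition. The chords at $i$ and $j$ cost more than 2, while their potentials sum to at most $1+R/n$. The path is therefore good.

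*Step 3: many good paths.* By Markov's inequality, with probability $\Omega(1)$ the matrix $\bar C$ has two properties: $\bar c_{ij}\in[1/2,1]$, and a random $W$ contains the interior of a good path with probability at least $1/2$. Fix such a $\bar C$.

By Hoeffding's inequality, $W$ contains more than half the interior points of a given good path with probability at most $e^{-\gamma n/24}$. We can therefore choose good paths $P_1,\dots,P_M$ successively, with $M=\lceil e^{\gamma n/48}\rceil$, so that each avoids at least half the interior points of every earlier one. In particular, for $s<s'$, the path $P_s$ has $\Omega(n)$ edges outside $P_{s'}$.

*Step 4: the fine parts.* We use a second moment argument, as in random number partitioning (Karmarkar et al., 1986). A log-concave density on $\mathbb R$ with mean zero and variance $\omega^2$ is at most $1/\omega$ everywhere. It is at least $b/\omega$ on $[-b\omega,b\omega]$, for an absolute constant $b>0$ (Lovász & Vempala, 2007, Section 5).

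The variable $\theta(P_s)-c_{ij}$ is a number of absolute value at most $\kappa\sigma$, plus a signed sum of $\Theta(n)$ fine parts. That sum is centered and log-concave, with variance of order $\sigma^2$. Choose $\kappa$ small enough that the lower density bound applies on $[-2\kappa\sigma,2\kappa\sigma]$. The event
$$A_s=\{|\theta(P_s)-c_{ij}|\le\sigma/M\}$$
then has probability $\Theta(1/M)$.

For $s<s'$, condition on all fine parts except those on edges of $P_s$ outside $P_{s'}$. This determines $A_{s'}$, and leaves $A_s$ with conditional probability $O(1/M)$. Hence $\mathbb P(A_s\cap A_{s'})=O(1/M^2)$.

The count $X=\sum_s\mathbf 1_{A_s}$ thus satisfies $\mathbb EX=\Omega(1)$ and $\mathbb EX^2=O(1)$. It follows that $\mathbb P(X>0)\ge(\mathbb EX)^2/\mathbb EX^2=\Omega(1)$. This proves the lemma with $a_1=\gamma/48$. ∎

### Proof of Theorem 3.12

The upper bounds follow from Propositions 3.3 and 3.4. Normalizing a matrix of independent exponentials gives $\mathbf P_1$ and preserves its type. So for the lower bound we may use exponential entries.

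Call an entry *free* if both its row and its column lie outside the base, and condition on all other entries. For a free entry $e$, the variable $U=1-\exp(-c_e)$ is uniform on $(0,1)$. Place a *mark* at $1-\exp(-\theta(P))$ for every test $P$ for $e$ that has a positive threshold and its interior in the base. The marks are determined by the conditioning. By Lemma 3.7(i), querying a test reveals exactly which side of its mark contains $U$.

Treat the free entries one at a time. For each, start with the interval $D=(0,1)$ and perform up to $T=\lfloor a_1n/(2\ln3)\rfloor$ steps:

- If the open middle third of $D$ contains a mark, query its test. Replace $D$ by the side that contains $U$.
- Otherwise make no query. Stop if $U$ lies in the middle third, and replace $D$ by the outer third containing $U$ if it does not.

Given the whole history, $U$ is uniform on $D$. So any learner errs on each query with conditional probability at least $1/3$. Each step without a query stops the process with conditional probability $1/3$, so the expected number of such steps is at most 3.

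If the process stops, then $U$ lies in a maximal mark-free interval of length at least $3^{-T}$. There are at most $3^T$ such intervals. Put $\epsilon=e^{-a_1n}$. The probability that the process stops and $U$ is within $\epsilon$ of a mark is then at most $2\epsilon\,3^T=o(1)$.

By Lemma 3.13, $U$ is within $\epsilon$ of a mark with probability at least $a_0$. So all $T$ steps are performed with probability at least $a_0-o(1)$. The expected number of mistakes on this entry is at least
$$\tfrac13\big((a_0-o(1))\,T-3\big)=\Omega(n).$$
There are at least $n^2/4$ free entries. Since $\operatorname{err}(C)$ is at least the number of mistakes on the sequence just constructed, $\mathsf L(\mathbf P_1)=\Omega(n^3)$. ∎
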